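\documentclass{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\usepackage{theorem,natbib}

\newcommand\BE{\mathbb{E}}
\newcommand\BP{\mathbb{P}}
\newcommand\BR{\mathbb{R}}
\newcommand\BZ{\mathbb{Z}}
\newcommand\CF{\mathcal{F}}
\newcommand\ind{\mathbf{1}}
\renewcommand\Re{\operatorname{Re}}
\newcommand\qed{\hfill$\square$\medskip}

\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Def}{Definition}[section]
{\theorembodyfont{\rmfamily}\newtheorem{Rem}{Remark}}

\title{Lower tails of the kernel density estimator for linear processes with cyclical long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}

We ask how likely a kernel estimator with bandwidth $m_n$ is to vanish at a point where the marginal density is positive. For a linear process with cyclical long memory of exponent $\alpha$ and frequency $\lambda$, the answer depends on the arithmetic of $\lambda/2\pi$. For almost every $\lambda$ the probability is $\exp\{-(C+o(1))(nm_n)^{2/3}n^{\alpha/3}\}$. We identify $C$, which depends neither on the point nor on the shape of the innovation law. For rational $\lambda/2\pi$ the probability is $\exp\{-n^{\alpha+o(1)}\}$. We find the critical Diophantine exponent beyond which the first formula fails, and the slowest rate of decay for every frequency.

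\section{Introduction}

Let $(X_t)$ be a stationary process with marginal density $f$, and let
$$
\tilde f_n(x)=\frac1{nm_n}\sum_{t=1}^nK\Bigl(\frac{x-X_t}{m_n}\Bigr)
$$
be the kernel estimator of $f$. \cite{OP} studied $\tilde f_n$ for linear processes whose covariance behaves like $h^{-\alpha}\cos h\lambda$ with $\lambda\neq0$. When this cyclical memory is strong enough, they found that $n^\alpha(\tilde f_n-f)$ converges to a random multiple of $f''$. The law of the multiplier varies continuously with $\lambda$, and this is what allows estimated frequencies to be used in their confidence bands.

We consider the worst underestimate that $\tilde f_n$ can produce. If $f(x)>0$ and $K$ is supported by $[-1,1]$, what is the probability that $\tilde f_n(x)$ is zero, or nearly zero? For independent data, $-\log\BP(\tilde f_n(x)=0)\sim2f(x)nm_n$. When the spectral density has a pole at the origin, the window around $x$ can be emptied more cheaply, by translating the whole sample. A pole at $\lambda\ne0$ only favours large oscillations, and an oscillation keeps crossing the level $x$. What matters is then how often the sampling times fall near a crossing. This is a question of Diophantine approximation.

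We work with
\begin{equation}\label{model}
X_t=\sum_{k\ge0}b_k\xi_{t-k},\qquad b_0=1,\qquad
b_k=c\,k^{-(1+\alpha)/2}\cos(k\lambda+\phi)+O\bigl(k^{-(1+\alpha_0)/2}\bigr),
\end{equation}
where $c>0$, $0<\alpha<1$ and $0<\lambda<\pi$. The following assumptions hold throughout.
\begin{itemize}
\item The $\xi_j$ are i.i.d.\ with mean $0$, variance $1$ and a continuous density $p(u)\le Ce^{-|u|/C}$.
\item The kernel $K$ is a bounded probability density, positive on $(-1,1)$ and zero elsewhere. The point $x$ is fixed and $f(x)>0$, where $f$ is the continuous version of the marginal density.
\item The bandwidth satisfies $m_n\asymp n^{-\delta}$ with $0<\delta<1-\alpha$, and
$$
\gamma:=\frac{2+\alpha-2\delta}3<\alpha_0<1 .
$$
\end{itemize}
Note that $\alpha<\gamma<1-\delta$. By Darboux's method, (\ref{model}) covers the filters $g(z)\prod_j(1-e^{i\lambda_j}z)^{(\alpha_j-1)/2}$ of \cite{OP} when one pair $\pm\lambda$ has exponent $\alpha$, all other exponents exceed $\gamma$, and $g$ is analytic and zero-free near the closed unit disc with $g(0)=1$.

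Put $H_n=-\log\BP(\tilde f_n(x)=0)$. We show that three situations occur.
\begin{enumerate}
\item If $\lambda/2\pi$ is not too well approximated by rationals, $H_n$ is asymptotic to a constant times $(nm_n)^{2/3}n^{\alpha/3}\asymp n^\gamma$. This holds for almost every $\lambda$.
\item If $\lambda/2\pi$ is rational, as for seasonal data, $H_n=n^{\alpha+o(1)}$ whatever the value of $\delta$.
\item If $\lambda/2\pi$ is irrational and its Diophantine exponent exceeds an explicit critical value, $\log H_n/\log n$ does not converge. We compute its upper and lower limits.
\end{enumerate}
For instance, let $\alpha=0.3$ and $\delta=0.1$. Then $H_n$ has order $n^{0.9}$ for independent data, $n^{0.7}$ for a typical frequency, and $n^{0.3+o(1)}$ for a cycle of period twelve.

Large deviations of $\tilde f_n$ for independent observations were obtained by \cite{Louani}. Under long memory, \cite{GS} treat large deviations of partial sums. The work closest to ours concerns the probability that a Gaussian field with a spectral pole at the origin stays positive: see \cite{BDZ}, \cite{DM} and, for exact logarithmic asymptotics in great generality, \cite{FFM}. In dimension one the order found there is $n^\alpha\log n$, the constant is given by a Riesz capacity, and no arithmetic is involved. We know of no earlier result on the lower tail of $\tilde f_n$ under cyclical memory.

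Three ideas in the proofs are borrowed. Balancing the cost of a favourable environment against the cost of surviving in it goes back to \cite{DV}. The description of cyclical memory as a sinusoid with a slowly varying random envelope is developed by \cite{KPZ}. Conditioning the kernel on the past is a device of \cite{WM}.

Section 2 gives the lower tail of $\tilde f_n(x)$ in the first situation, and describes the sample when the estimator vanishes. Section 3 deals with arbitrary frequencies and shows that the critical value in Section 2 is sharp.

\section{Asymptotic lower tail of the kernel estimator}

Write $\omega=\lambda/2\pi$, $\beta=(1+\alpha)/2$, $\beta_0=(1+\alpha_0)/2$, $d=1-\beta$ and $m=m_n$. The letter $C$ denotes a positive constant that may change, and $\|y\|$ is the distance from the real number $y$ to $\BZ$.

\begin{Def}
The Diophantine exponent $\tau\in[1,\infty]$ of the frequency is the supremum of those $s$ for which $\|q\omega\|\le q^{-s}$ for infinitely many integers $q\ge1$. The critical exponent is
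$$
\tau_c=\frac3{1-\alpha-\delta}-\frac2{1-\alpha}>1 .
$$
\end{Def}
One has $\tau=1$ for almost every $\omega$, and $\tau=\infty$ for rational $\omega$. The constants in our results come from the following integral equation.

\begin{Lem}\label{profile}
There is a unique continuous positive function $a$ on $[0,1]$ such that
$$
a(u)=\int_0^1|u-v|^{-\alpha}a(v)^{-2}\,dv .
$$
\end{Lem}

\noindent{\bf Proof.}
Let $G$ be the integral operator with kernel $|u-v|^{-\alpha}\ge1$, and let $C_0=2/(1-\alpha)$. Consider the closed convex set of $a\in C[0,1]$ with $a\ge1$ and $\int a\le C_0$. The continuous map $a\mapsto G(a^{-2}/\int a^{-2})$ sends this set into itself. By Jensen's inequality $a^{-2}/\int a^{-2}\le C_0^2$, so the image is bounded and equicontinuous. Schauder's theorem gives a fixed point, and a multiple of it solves the equation. If $a_1,a_2$ are two solutions, then $\int(a_1-a_2)(a_1^{-2}-a_2^{-2})\ge0$ because $G$ is positive definite. The integrand is negative wherever $a_1\ne a_2$, so $a_1=a_2$. \qed

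With $\mathrm B$ the beta function, set
$$
\Theta=\int_0^1\frac{du}{a(u)},\qquad c_0=\frac{c^2}2\,\mathrm B(d,\alpha),\qquad C_*=\frac{3\Theta}{2(\pi^2c_0)^{1/3}},
$$
$$
v_n=(nm)^{2/3}n^{\alpha/3},\qquad \varepsilon_n=(n^{1-\alpha}m)^{-1/3}.
$$
The covariance of $(X_t)$ is $h^{-\alpha}(c_0\cos h\lambda+o(1))$. Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$.

\begin{Theo}\label{main}
Assume that $\tau<\tau_c$.

(i) For every $y\ge0$,
$$
\lim_{n\to\infty}-\frac1{v_n}\log\BP\bigl(\tilde f_n(x)\le y\varepsilon_n\bigr)
=\sup_{s>0}\Bigl\{C_*\Bigl(\int(1-e^{-sK(u)})\,du\Bigr)^{2/3}-sy\Bigr\}.
$$
In particular $H_n\sim2^{2/3}C_*v_n$.

(ii) Let $A_n=(2c_0/\pi)^{1/3}/\varepsilon_n$. Conditionally on $\tilde f_n(x)=0$,
$$
\sup_{y\in\BR}\Bigl|F_n(A_ny)-\int_0^1\!\!\int_0^1\ind\{a(u)\cos2\pi v\le y\}\,du\,dv\Bigr|\longrightarrow0
$$
in probability.
\end{Theo}

\begin{Rem}
The limits involve the process only through $\alpha$ and $c_0$. They do not depend on $x$, on $f(x)$ or on the shape of $p$. Part (ii) says that when the estimator vanishes at one point, the whole sample has spread out over the scale $A_n\to\infty$.
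\end{Rem}

\begin{Rem}
The speed can be guessed as follows. An oscillation of amplitude $A$ lasting for a time $n$ has probability about $\exp(-A^2n^\alpha)$. It leaves about $n/A$ observations at a bounded distance from $x$, and these all miss the window with probability about $\exp(-nm/A)$. The two costs balance when $A^3\asymp n^{1-\alpha}m$.
\end{Rem}

We prove the theorem through a Laplace functional. Fix a measurable $w:\BR\to[0,1]$ vanishing outside $[-1,1]$, with $\kappa=\int w>0$, and put
$$
W_t=w\Bigl(\frac{x-X_t}m\Bigr),\quad \Pi_n=\prod_{t=1}^n(1-W_t),\quad
A=\Bigl(\frac{\kappa c_0n^{1-\alpha}m}\pi\Bigr)^{1/3},\quad
M=\frac{\kappa mn}{\pi A}=\frac{A^2n^\alpha}{c_0}.
$$
Then $\frac32\Theta M=C_*\kappa^{2/3}v_n$, $A\to\infty$ and $An^{-d}\to0$. Let $\CF_t=\sigma(\xi_j,\,j\le t)$ and $Y_t=X_t-\xi_t$, so that $f(y)=\BE p(y-Y_0)$. Finally, let $\rho=a^{-2}$ and
$$
\psi(s)=\int_0^1\rho(u)(u-s)_+^{-\beta}du ,
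$$
where $y_+^{-\beta}=0$ for $y\le0$. The function $\psi$ is continuous and is $O((1+|s|)^{-\beta})$. Since $\int(u-s)_+^{-\beta}(v-s)_+^{-\beta}ds=\mathrm B(d,\alpha)|u-v|^{-\alpha}$, Lemma \ref{profile} gives
\begin{equation}\label{psi}
\frac{c^2}2\int\psi^2=c_0\Theta,\qquad
\frac{c^2}2\int(u-s)_+^{-\beta}\psi(s)\,ds=c_0\,a(u),\quad 0\le u\le1 .
\end{equation}

The lower bound on $\BE\Pi_n$ needs no arithmetic assumption.

\begin{Prop}\label{lower}
For every $\lambda\in(0,\pi)$, we have $\BE\Pi_n\ge\exp\{-(\frac32\Theta+o(1))M\}$.
\end{Prop}

\noindent{\bf Proof.}
We shift the means of the innovations. The cost of doing so is given by the next lemma, whose proof is postponed.

\begin{Lem}\label{shift}
Let $\eta_n\to0$. There are functions $f_n^*$, with $0\le f_n^*(y)\le Ce^{-|y|/C}$ and $f_n^*\le f+o(1)$ uniformly, that have the following property. Uniformly over square summable real sequences $(\mu_j)_{j\le n}$ with $\sup|\mu_j|\le\eta_n$,
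$$
-\log\BE\Pi_n\le\bigl(\tfrac12+o(1)\bigr)\sum_j\mu_j^2+\kappa m\sum_{t=1}^nf_n^*(x-h_t),
\qquad h_t=\sum_{k\ge1}b_k\mu_{t-k}.
$$
For large $n$, the constant $C$ does not depend on $(\eta_n)$.
\end{Lem}

For $\vartheta\in[0,2\pi]$ take
$$
\mu_j=\frac{cAn^{-d}}{c_0}\,\psi(j/n)\cos(j\lambda+\vartheta-\phi).
$$
By (\ref{psi}), the mean of $\sum\mu_j^2$ over $\vartheta$ is $(\Theta+o(1))M$. Moreover $h_t=\Re(g_te^{i(t\lambda+\vartheta)})$, where
$$
g_t=\frac{cAn^{-d}}{c_0}\sum_{k\ge1}\Bigl(\frac c2k^{-\beta}+\frac c2k^{-\beta}e^{-2i(k\lambda+\phi)}+O(k^{-\beta_0})\Bigr)\psi\Bigl(\frac{t-k}n\Bigr)
$$
does not depend on $\vartheta$. The third term contributes $O(n^{1-\beta_0})=o(n^d)$ to the sum. The second also contributes $o(n^d)$. Indeed, the indices outside $[\epsilon n,n/\epsilon]$ give at most $C(\epsilon^d+\epsilon^\alpha)n^d$, and on that interval we use the uniform continuity of $\psi$ and the boundedness of the partial sums of $e^{-2ik\lambda}$. The first term gives a Riemann sum, and (\ref{psi}) yields $g_t=A(a(t/n)+o(1))$ uniformly in $1\le t\le n$. Therefore
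$$
\frac1{2\pi}\int_0^{2\pi}f_n^*(x-h_t)\,d\vartheta
=\int_{-|g_t|}^{|g_t|}\frac{f_n^*(x-y)\,dy}{\pi\sqrt{|g_t|^2-y^2}}
\le\frac{1+o(1)}{\pi A\,a(t/n)} .
$$
Averaging the bound of Lemma \ref{shift} over $\vartheta$ gives $-\log\BE\Pi_n\le(\frac12\Theta+\Theta+o(1))M$. \qed

\noindent{\bf Proof of Lemma \ref{shift}.}
In this proof, set $W_j=0$ for $j\le0$. Define
$$
\Lambda_j(\theta)=\log\BE[(1-W_j)e^{\theta\xi_j}\mid\CF_{j-1}] .
$$
For small $|\theta|$ and $k=0,1,2$, the bound on $p$ gives
\begin{equation}\label{small}
\BE[W_j|\xi_j|^ke^{\theta\xi_j}\mid\CF_{j-1}]\le Cm\,e^{-|x-Y_j|/C}.
\end{equation}
So $\Lambda_j'(0)=O(m)$, and $\Lambda_j''(\theta)\to1$ uniformly as $\theta\to0$ and $n\to\infty$. Hence there are predictable $\theta_j$, uniformly $o(1)$, with $\Lambda_j'(\theta_j)=\mu_j$. For $j\le0$ they are deterministic and square summable. Let $Q$ be the probability measure with density $\Pi_n\prod_{j\le n}e^{\theta_j\xi_j-\Lambda_j(\theta_j)}$. Under $Q$, the conditional mean of $\xi_j$ given $\CF_{j-1}$ is $\mu_j$. Jensen's inequality gives
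$$
-\log\BE\Pi_n\le\sum_{j\le n}\BE_Q\bigl[\theta_j\mu_j-\Lambda_j(\theta_j)\bigr].
$$
By Taylor's formula,
$$
\theta_j\mu_j-\Lambda_j(\theta_j)=-\Lambda_j(0)+\bigl(\tfrac12+o(1)\bigr)(\mu_j-\Lambda_j'(0))^2 .
$$
For $j\le0$ we have $\Lambda_j(0)=\Lambda_j'(0)=0$. For $j\ge1$ we use
$$
-\Lambda_j(0)=(1+o(1))\,m\int w(u)p(x-Y_j-mu)\,du ,
$$
together with (\ref{small}) and $(\mu-z)^2\le(1+m^{1/2})\mu^2+(1+m^{-1/2})z^2$. This gives
$$
\theta_j\mu_j-\Lambda_j(\theta_j)\le\bigl(\tfrac12+o(1)\bigr)\mu_j^2+\kappa m\,p_n^*(x-Y_j),
$$
where the deterministic functions $p_n^*$ converge uniformly to $p$ and satisfy $0\le p_n^*(y)\le Ce^{-|y|/C}$.

Under $Q$, the conditional densities of the $\xi_j$ are bounded by $Ce^{-|u|/C}$ and converge to $p$ in $L^1$, uniformly in $j$ and in the past. The variable $Y_t-h_t=\sum_{k\ge1}b_k(\xi_{t-k}-\mu_{t-k})$ is a sum of martingale differences, and $\sum b_k^2<\infty$. Hence $\BE_Qe^{|Y_t-h_t|/C}\le C$. Also, $Y_t-h_t$ converges in law, uniformly in $t$, to the law of $Y_0$ under $\BP$. Indeed, any fixed number of its first terms converge jointly in total variation, and the rest has small variance. Consequently $\BE_Qp_n^*(x-Y_t)\le f_n^*(x-h_t)$, with $f_n^*(y)=\min\{f(y)+o(1),Ce^{-|y|/C}\}$. \qed

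The upper bound uses equidistribution. Let $\omega$ be irrational and let $q$ be the denominator of one of its continued fraction convergents. The Denjoy--Koksma inequality \citep[Chapter VI]{Herman} states that, for every function $\chi$ on $\BR/\BZ$ with total variation $\mathrm{TV}(\chi)$ and every $y$,
\begin{equation}\label{DK}
\Bigl|\sum_{t=1}^q\chi(y+t\omega)-q\int_0^1\chi\Bigr|\le\mathrm{TV}(\chi).
\end{equation}
Let $N(h)$ be the largest number of the points $t\omega$, $1\le t\le h$, that lie in one arc of $\BR/\BZ$ of length $1/A$. By (\ref{DK}), for every such $q$,
\begin{equation}\label{count}
N(h)\le(1+h/q)(2+q/A).
\end{equation}

\begin{Def}
Let $\omega$ be irrational. A sequence of sample sizes is admissible if there are convergent denominators $q=q_n$ and multiples $L=L_n$ of $q$ such that, along the sequence,
\begin{equation}\label{adm}
\frac Aq\to0,\qquad\frac Ln\to0,\qquad\frac{A\log n}{mL}\to0,\qquad
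m\log^2n\,\max_{1\le h\le L}\frac{N(h)}{h^\alpha}\to0 .
\end{equation}
\end{Def}

Along an admissible sequence, let $\nu=\lfloor n/L\rfloor$. For $0\le l<\nu$, let $I_l=(lL,(l+1)L]$ and $a_l=a(l/\nu)$. We define the envelope on the block $I_l$, and the remainder, by
$$
Z_l=ce^{i\phi}\sum_{j\le lL}\bigl((l+1)L-j\bigr)^{-\beta}e^{-ij\lambda}\xi_j,
\qquad U_t=Y_t-\Re(Z_le^{it\lambda}),\quad t\in I_l .
$$
Note that $\BE|Z_l|^2\le CL^{-\alpha}\to0$. For $r,b>0$ put $\Delta(r,b)=\min\{1,(r-b)^2/(rb^2)\}$, and put $\Delta(0,b)=1$.

\begin{Prop}\label{upper}
Along an admissible sequence, for every $\eta\ge0$,
$$
\BE\Bigl[\Pi_n\,\ind\Bigl\{\frac1\nu\sum_l\Delta(|Z_l|/A,a_l)\ge\eta\Bigr\}\Bigr]
\le\exp\bigl\{-(\tfrac32\Theta+\eta+o(1))M\bigr\}.
$$
\end{Prop}

\noindent{\bf Proof.} Fix $\epsilon>0$.

\emph{Step 1: a pointwise inequality.} Since $p$ is continuous and tends to $0$ at infinity, there are compactly supported Lipschitz functions $\varphi_k\uparrow p$ with $0\le\varphi_k\le(p-1/k)_+$. Put
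$$
\bar\varphi_k(y)=\BE\varphi_k(y-Y_0),\qquad J_k(r)=\int_{-k}^k\bar\varphi_k(x-ru)\,du .
$$
The $J_k$ are continuous on $[0,\infty)$ and increase to $1/r$. At $r=0$ the limit is $+\infty$, because $f(x)>0$.

Let $b$ range over the values of $a$, and choose $r_0$ with $r_0/b^2\ge2/b+1$ for all such $b$. Then $\Delta(r,b)=1$ for $r\ge r_0$. We have the identity $r/b^2+1/r=2/b+(r-b)^2/(rb^2)$. By compactness, there is therefore a $k$ such that, for all $r\ge0$ and all such $b$,
\begin{equation}\label{dini}
\frac r{b^2}+J_k(r)\ind\{r\le r_0\}\ge\frac2b+\Delta(r,b)-\epsilon .
\end{equation}
We fix this $k$ and write $\varphi,\bar\varphi,J$.

\emph{Step 2: discretising the envelope.} Take a $1/n$-net of the disc of radius $(r_0+1)A$, made of at most $n^3$ non-zero points. If $Z_l$ lies outside the disc, project it radially onto the disc. Then round it to a nearest point $z_l$ of the net. This partitions the sample space into cells $E_z$, $z=(z_l)$. By (\ref{adm}) there are at most $n^{3\nu}=e^{o(M)}$ cells. All estimates below are uniform in $z$.

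Write $z_l=Ar_l\zeta_l$ with $r_l>0$ and $|\zeta_l|=1$. On $E_z$,
\begin{equation}\label{cell}
\Re(\bar\zeta_lZ_l)\ge Ar_l-\frac1n,\qquad \Delta(|Z_l|/A,a_l)=\Delta(r_l,a_l)+o(1),
\end{equation}
and $|Z_l-z_l|\le1/n$ whenever $r_l\le r_0$.

\emph{Step 3: the times near a crossing.} Define
$$
S_z=\bigcup_{l:\,r_l\le r_0}\{t\in I_l:|\Re(\zeta_le^{it\lambda})|\le k/A\},\qquad
T_z=\sum_l\sum_{t\in S_z\cap I_l}\varphi\bigl(x-\Re(z_le^{it\lambda})-U_t\bigr).
$$
The set $S_z$ is deterministic, and by (\ref{DK}) it has at most $CL/A$ points in each block. On $E_z$,
\begin{equation}\label{Tz}
\sum_{t=1}^n\varphi(x-Y_t)\ge T_z-C .
\end{equation}
Since $\BE|U_t-Y_t|\le CL^{-\alpha/2}$, replacing $U_t$ by $Y_t$ changes $\BE T_z$ by $o(n/A)$. For $r_l\le r_0$, the function
$$
\vartheta\mapsto\bar\varphi(x-Ar_l\cos\vartheta)\ind\{|\cos\vartheta|\le k/A\}
$$
has variation at most $C$, and its mean over the circle is at least $J(r_l)/(\pi A)$. So (\ref{DK}) and $A/q\to0$ give
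\begin{equation}\label{mean}
\kappa m\,\BE T_z\ge\frac M\nu\sum_lJ(r_l)\ind\{r_l\le r_0\}-o(M).
\end{equation}

\emph{Step 4: an exponential tilt.} Let
$$
\Lambda=\frac M{A\nu}\sum_la_l^{-2}\Re(\bar\zeta_lZ_l)=\sum_j\theta_j\xi_j ,
$$
where
$$
\theta_j=\frac{cM}A\Re\bigl(e^{i(\phi-j\lambda)}\Psi_j\bigr),\qquad
\Psi_j=\frac1\nu\sum_{l:\,lL\ge j}a_l^{-2}\bar\zeta_l\bigl((l+1)L-j\bigr)^{-\beta}.
$$
Put $n'=\nu L\sim n$. Comparing each term of $\Psi_j$ with an integral over $[l/\nu,(l+1)/\nu]$ gives
$$
|\Psi_j|\le(1+o(1))\,n^{-\beta}\psi(j/n') .
$$
Hence $\sup|\theta_j|\le CAn^{-d}\to0$. The sequence $(\Psi_j)$ has total variation at most $C$, so summation by parts gives $\sum_je^{-2ij\lambda}\Psi_j^2=O(n^{-\beta})=o(n^{-\alpha})$. Together with (\ref{psi}), this shows that $\sum\theta_j^2\le(\Theta+o(1))M$.

Under the law with density $e^\Lambda/\BE e^\Lambda$, the $\xi_j$ are independent, with densities $p_j$ proportional to $e^{\theta_ju}p(u)$. The conditional mean of $W_t$ given $\CF_{t-1}$ is then $m\int w(u)p_t(x-Y_t-mu)\,du$. For large $n$ it is at least $\kappa m\varphi(x-Y_t)$, because $\varphi\le(p-1/k)_+$. Conditioning successively and using $1-y\le e^{-y}$, we obtain
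\begin{equation}\label{mart}
\BE\Bigl[\Pi_n\exp\Bigl(\Lambda+\kappa m\sum_{t=1}^n\varphi(x-Y_t)\Bigr)\Bigr]\le\BE e^\Lambda\le\exp\bigl\{(\tfrac12\Theta+o(1))M\bigr\}.
\end{equation}

\emph{Step 5: conclusion.} Suppose that the event in the statement occurs, that $E_z$ occurs, and that $T_z>\BE T_z-\epsilon n/A$. By (\ref{dini})--(\ref{mean}),
$$
\Lambda+\kappa m\sum_{t=1}^n\varphi(x-Y_t)\ge\bigl(2\Theta+\eta-(1+\pi)\epsilon-o(1)\bigr)M .
$$
By (\ref{mart}), the integral of $\Pi_n$ over the intersection of these three events is at most
$$
\exp\bigl\{-\bigl(\tfrac32\Theta+\eta-(1+\pi)\epsilon-o(1)\bigr)M\bigr\}.
$$
The event $T_z\le\BE T_z-\epsilon n/A$ is negligible by the lemma below. It remains to sum over the $e^{o(M)}$ cells and let $\epsilon\to0$.

\begin{Lem}\label{conc}
Along an admissible sequence, for fixed $\epsilon,R>0$ and all large $n$,
$$
\max_z\BP\bigl(T_z\le\BE T_z-\epsilon n/A\bigr)\le e^{-RM},\qquad
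\BP\Bigl(\sum_{t=1}^{\nu L}|U_t+\xi_t|\ge\epsilon nA\Bigr)\le e^{-RM}.
$$
\end{Lem}
\null\qed

\noindent{\bf Proof of Lemma \ref{conc}.}
Consider $T=\sum_{t\in S}\chi_t(\sum_ju_{t,j}\xi_j)$, where $S$ is finite and the $\chi_t$ are uniformly Lipschitz. Put $\sigma_j=\sum_{t\in S}|u_{t,j}|$. The martingale differences $\BE[T|\CF_j]-\BE[T|\CF_{j-1}]$ are bounded in modulus by $C\sigma_j(1+|\xi_j|)$. Since $\xi_0$ has an exponential moment, it follows that
\begin{equation}\label{azuma}
\BP(|T-\BE T|\ge y)\le2\exp\Bigl(-sy+Cs^2\sum_j\sigma_j^2\Bigr)\qquad\text{if }0\le s\sup_j\sigma_j\le1/C .
\end{equation}
By (\ref{model}) and the mean value theorem, the coefficients of $U_t$ and of $U_t+\xi_t$ satisfy
$$
|u_{t,j}|\le C\sum_he_h\ind\{0\le t-j<h\},\qquad e_h=h^{-\beta}\min(1,L/h)+h^{-\beta_0},
$$
where $h$ runs over $1,2,4,\dots$. Let $N_S(h)$ be the largest number of points of $S$ among $h$ consecutive integers. Then
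\begin{equation}\label{sigma}
\sup_j\sigma_j\le C\sum_he_hN_S(h),\qquad
\Bigl(\sum_j\sigma_j^2\Bigr)^{1/2}\le C\sum_he_h\bigl(hN_S(h)|S|\bigr)^{1/2}.
\end{equation}

Take first $S=S_z$, and let
$$
\Gamma=\max_{1\le h\le L}h^{-\alpha}N(h)+n^{1-\alpha_0}/A .
$$
We have $m\Gamma\log^2n\to0$, by (\ref{adm}) and because $mn^{1-\alpha_0}/A\asymp n^{\gamma-\alpha_0}$. We also have $L^{1-\alpha}/A\le\Gamma$, because $N(L)\ge L/A$. Now $N_S(h)\le CN(h)\le C\Gamma h^\alpha$ for $h\le L$, and $N_S(h)\le C\min(h,n)/A$ for $h>L$. So (\ref{sigma}) gives
$$
\sup_j\sigma_j\le C\Gamma,\qquad\sum_j\sigma_j^2\le C\,\frac nA\,\Gamma\log^2n .
$$
Apply (\ref{azuma}) with $y=\epsilon n/A$ and $s=R'm$. The quadratic term is $o(M)$, and the first bound follows when the constant $R'$ is large.

Take next $S=\{1,\dots,\nu L\}$, so that $N_S(h)\le\min(h,n)$. Then (\ref{sigma}) gives $\sup\sigma_j\le C(L^d+n^{1-\beta_0})=o(n^d)$ and $\sum\sigma_j^2=o(n^{1+2d})$. Here $\BE T=O(n)$. The second bound follows from (\ref{azuma}) with $y=\epsilon nA/2$ and $s=R'An^{-2d}$. \qed

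\noindent{\bf Proof of Theorem \ref{main}.}
We first check that the full sequence of sample sizes is admissible. By the definition of $\tau_c$,
\begin{equation}\label{scales}
A/m\asymp A^{(1-\alpha)\tau_c},\qquad n\asymp A^{\tau_c+2/(1-\alpha)} .
\end{equation}
Choose $\max\{\tau,(1-\alpha)\tau_c\}<\tau_1<\tau_2<\tau_c$. Consecutive convergent denominators $q<q'$ satisfy $\|q\omega\|\le1/q'$, so $q'\le Cq^{\tau_1}$. Thus the largest denominator $q(h)\le h$ is at least $h^{1/\tau_1}/C$.

Let $q=q(A^{\tau_2})$, and let $L$ be the largest multiple of $q$ not exceeding $A^{\tau_2}$. The first three conditions in (\ref{adm}) follow from $q\ge A^{\tau_2/\tau_1}/C$ and (\ref{scales}). For $h\le L$, (\ref{count}) gives $N(h)\le2h/A+4h/q(h)\le Ch^{1-1/\tau_2}$. Hence
$$
m\max_{h\le L}h^{-\alpha}N(h)\le Cm+CA^{-(1-\alpha)(\tau_c-\tau_2)},
$$
and the fourth condition holds too. Propositions \ref{lower} and \ref{upper}, with $\eta=0$, now give
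\begin{equation}\label{laplace}
-\log\BE\Pi_n\sim C_*\kappa^{2/3}v_n .
\end{equation}

(i) The choice $w=\ind_{(-1,1)}$ gives the case $y=0$. Let now $y>0$, and put
$$
V_n=\tilde f_n(x)/\varepsilon_n,\qquad \Phi(s)=C_*\Bigl(\int(1-e^{-sK})\Bigr)^{2/3}.
$$
With $w=1-e^{-sK}$, (\ref{laplace}) reads $\BE e^{-sv_nV_n}=e^{-(\Phi(s)+o(1))v_n}$ for each $s>0$. Markov's inequality gives the upper bound on $\BP(V_n\le y)$.

The derivative $\Phi'$ decreases continuously from $+\infty$ to $0$. Take $s$ with $\Phi'(s)<y$. Under the law with density proportional to $e^{-sv_nV_n}$, Markov's inequality and the differentiability of $\Phi$ show that $V_n\to\Phi'(s)$ in probability. Therefore
$$
\BP(V_n\le y)\ge\exp\{-(\Phi(s)-s\Phi'(s)+o(1))v_n\}.
$$
Letting $\Phi'(s)\uparrow y$ gives the matching lower bound.

(ii) Take $w=\ind_{(-1,1)}$, so that $A=A_n$. Compare Proposition \ref{upper} and Lemma \ref{conc} with (\ref{laplace}). Conditionally on $\tilde f_n(x)=0$, both $\nu^{-1}\sum_l\Delta(|Z_l|/A,a_l)$ and $(nA)^{-1}\sum_{t\le\nu L}|U_t+\xi_t|$ tend to $0$ in probability. So, with conditional probability tending to one,
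$$
X_t/A=a_l\cos(t\lambda+\arg Z_l)+o(1),\qquad t\in I_l,
$$
for all but $o(n)$ times $t\le n$. By (\ref{DK}), the angles $t\lambda+\arg Z_l$ equidistribute within each block, uniformly in $l$ and $Z_l$. This gives weak convergence of the empirical law of the $X_t/A$. The limiting distribution function is continuous, so the convergence is uniform. \qed

\section{Asymptotic vanishing probability at an arbitrary frequency}

We now drop the assumption $\tau<\tau_c$. In this section $w=\ind_{(-1,1)}$, so that $H_n=-\log\BE\Pi_n$.

\begin{Theo}\label{arith}
(i) If $\omega$ is irrational, then $\displaystyle\limsup_{n\to\infty}H_n/v_n=2^{2/3}C_*$.

(ii) If $\omega$ is rational, then $n^\alpha/C\le H_n\le Cn^\alpha\log^2n$ for large $n$.

(iii) For every $\lambda\in(0,\pi)$,
\begin{equation}\label{liminf}
\liminf_{n\to\infty}\frac{\log H_n}{\log n}=\alpha+\frac{2(1-\alpha)}{2+(1-\alpha)\max(\tau,\tau_c)} ,
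\end{equation}
where the fraction is $0$ if $\tau=\infty$.
\end{Theo}

\begin{Rem}
The right side of (\ref{liminf}) equals $\gamma$ for $\tau\le\tau_c$ and is smaller for $\tau>\tau_c$. Hence the equivalent of $H_n$ in Theorem \ref{main} fails at every frequency with $\tau>\tau_c$. As a function of $\lambda$, the exponent (\ref{liminf}) equals $\gamma$ almost everywhere and $\alpha$ on a dense set. It is therefore nowhere continuous, unlike the limiting quantiles studied by \cite{OP}.
\end{Rem}

\begin{Rem}
We do not determine the exact logarithmic factor in (ii). When $\tau=\tau_c$, the theorem gives $H_n=n^{\gamma+o(1)}$ but does not decide whether $H_n/v_n$ converges.
\end{Rem}

\noindent{\bf Proof.}
\emph{Part (i).} By Propositions \ref{lower} and \ref{upper}, it suffices to find one admissible sequence. For each large convergent denominator $q$, choose $n$ with $A\log n\asymp q$, and a multiple $L$ of $q$ with $L\asymp Am^{-1}\log^2n$. The first and third conditions in (\ref{adm}) are clear, and $L/n\asymp M^{-1}\log^2n\to0$. By (\ref{count}), $N(h)\le C(\log n+h/A)$. Thus
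$$
m\max_{h\le L}h^{-\alpha}N(h)\le C(m\log n+L^{-\alpha}\log^2n),
$$
which gives the fourth condition.

\emph{Lower bounds in (ii) and (iii).} Let $\varphi$ be one of the functions $\varphi_k$ in the proof of Proposition \ref{upper}, with $\bar\varphi(x)>0$. Put $T=\sum_{t=1}^n\varphi(x-Y_t)$. The argument for (\ref{mart}), with $\Lambda=0$, gives $\BE[\Pi_ne^{2mT}]\le1$. For this $T$ we have $\sup\sigma_j\le Cn^d$ and $\sum\sigma_j^2\le Cn^{2-\alpha}$. Applying (\ref{azuma}) with $s$ a small multiple of $n^{\alpha-1}$, we get
$$
\BE\Pi_n\le e^{-mn\bar\varphi(x)}+\BP\bigl(T\le n\bar\varphi(x)/2\bigr)\le e^{-n^\alpha/C}
$$
for every $\lambda$ and all large $n$. This is the lower bound in (ii), and in (iii) when $\tau=\infty$.

When $\tau<\tau_c$, (iii) follows from Theorem \ref{main}. Suppose that $\tau_c\le\tau<\infty$. Shrinking the bandwidth can only decrease $H_n$. As $\delta'$ goes from $\delta$ to $1-\alpha$, $\tau_c(\delta')$ increases continuously to infinity, while $\gamma(\delta')$ decreases and so stays below $\alpha_0$. Whenever $\tau_c(\delta')>\tau$, Theorem \ref{main} with bandwidth $n^{-\delta'}$ gives
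$$
\liminf\frac{\log H_n}{\log n}\ge\gamma(\delta')=\alpha+\frac{2(1-\alpha)}{2+(1-\alpha)\tau_c(\delta')} .
$$
Now let $\tau_c(\delta')\downarrow\tau$.

\emph{Upper bounds in (ii) and (iii).} When $\tau\le\tau_c$, Proposition \ref{lower} suffices. The other cases rest on the following lemma, which we prove afterwards.

\begin{Lem}\label{lock}
Along a sequence $n\to\infty$, let $q\ge1$ and $1\le D\le n$ be integers such that
$$
\|q\omega\|\le\frac1{8D},\qquad q\le C(n/D)^d,\qquad nD^{\alpha-1}\le Cn^\gamma .
$$
Then $H_n\le CnD^{\alpha-1}\log^2n$ for large $n$ in the sequence.
\end{Lem}

If $\omega$ is rational, take for $q$ its denominator and let $D=n$. If $\omega$ is irrational and $\tau_c<\tau'<\tau$, there are infinitely many $q$ with $\|q\omega\|\le q^{-\tau'}$. For these take $D=\lfloor q^{\tau'}/8\rfloor$ and $n=\lceil Dq^{1/d}\rceil$. Then
$$
nD^{\alpha-1}\asymp n^\alpha q^2\asymp n^{\alpha+2(1-\alpha)/(2+(1-\alpha)\tau')}\le n^\gamma ,
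$$
so the lemma applies. Letting $\tau'\uparrow\tau$ gives (\ref{liminf}). \qed

\noindent{\bf Proof of Lemma \ref{lock}.}
During $D$ steps, the points $e^{it\lambda}$ stay close to the vertices of a regular $q$-gon. We build an oscillation whose phase is reset every $D$ steps so as to keep these vertices away from the imaginary axis. We then realise it through Lemma \ref{shift}.

For $l\ge0$ choose $|\vartheta_l|\le\pi/q$ with $lD\lambda+\vartheta_l\in\frac\pi2+\frac\pi{2q}+\frac\pi q\BZ$. The frequency $\lambda$ is within $\pi/(4qD)$ of $\frac{2\pi}q\BZ$. So for $lD<t\le(l+1)D$, the angle $t\lambda+\vartheta_l$ is at distance at least $\pi/(4q)$ from $\frac\pi2+\pi\BZ$. Hence
\begin{equation}\label{away}
|\cos(t\lambda+\vartheta_l)|\ge\frac1{2q}.
\end{equation}
Let $\mathcal A=C_1q\log n$, where the constant $C_1$ will be chosen at the end, and let $\ell=\lceil D^\alpha\rceil$. By the last hypothesis, $D$ and $\ell$ are at least positive powers of $n$. Let $s(j)\in\{1,\dots,D\}$ be the residue of $j$ modulo $D$. Put $\chi_j=\mathcal A(e^{i\vartheta_l}-1)$ for $lD<j\le(l+1)D$, $l\ge0$, and $\chi_j=0$ for $j\le0$. Then $|\chi_j|\le\pi C_1\log n$. The envelope we aim at is $g=g'+g''$, where
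$$
g'_j=\mathcal A\min\{1,(1+j/n)_+\},\qquad g''_j=\frac1\ell\sum_{k=0}^{\ell-1}\chi_{j-k}.
$$
By (\ref{away}),
\begin{equation}\label{big}
|\Re(g_te^{it\lambda})|\ge\tfrac12C_1\log n\qquad\text{for }1\le t\le n\text{ with }s(t)\ge\ell .
\end{equation}

Let $B$ be the backshift operator. The sequences to which we apply it vanish for $j\le-n$, so power series in $B$ may be multiplied freely. We have $(1-B)^dg=\sum_{k\ge1}\pi_k(g-B^kg)$ with $0<\pi_k\le Ck^{-1-d}$. Moreover
$$
|g'_j-g'_{j-k}|\le\mathcal A\min(1,k/n),\qquad |g''_j-g''_{j-k}|\le C\min(1,k/\ell)\log n,
$$
and $g''_j=g''_{j-k}$ when $k\le s(j)-\ell$. Since $qn^{-d}\le CD^{-d}$, it follows that
\begin{equation}\label{frac}
|((1-B)^dg)_j|\le C(\ell+s(j))^{-d}\log n .
\end{equation}
Put $\zeta=e^{-2i\lambda}\ne1$ and $c'=c\,\Gamma(d)$, with $\Gamma$ now the gamma function. Define
$$
V=\frac{(1-\zeta B)(1-B)^d}{1-\zeta}\,g,\qquad \mu_j=\frac2{c'}\Re\bigl(V_je^{i(j\lambda-\phi)}\bigr),\quad j\le n .
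$$
The $\mu_j$ also obey the bound (\ref{frac}). Hence
\begin{equation}\label{energy}
\sup_j|\mu_j|\to0,\qquad\sum_j\mu_j^2\le CnD^{\alpha-1}\log^2n .
\end{equation}

We now compute $h_t=\sum_{k\ge1}b_k\mu_{t-k}$. Write $(1-z)^{-d}=\sum_{k\ge0}\pi'_kz^k$. By (\ref{model}) and Stirling's formula,
$$
b_k\ind\{k\ge1\}=c'\pi'_k\cos(k\lambda+\phi)+O\bigl((1+k)^{-\beta_0}\bigr).
$$
The main term contributes to $h_t$ the real part of $e^{it\lambda}$ times the value at $t$ of
$$
(1-B)^{-d}V+e^{-2i\phi}(1-\zeta B)^{-d}V
=g+\frac{\zeta}{1-\zeta}(1-B)g+\frac{e^{-2i\phi}}{1-\zeta}(1-\zeta B)^{1-d}(1-B)^dg .
$$
The second term on the right is uniformly $o(1)$. So is the third, by (\ref{frac}) and because $(1-z)^{1-d}$ has summable coefficients.

For the remainder, split the sum over $0\le k<2n$ into runs of length $D$, and apply the rearrangement inequality to the first run. Its contribution is at most
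$$
C\log n\Bigl(\sum_{k=1}^Dk^{-\beta_0}(\ell+k)^{-d}+\sum_{1\le l\le2n/D}(lD)^{-\beta_0}D^{1-d}\Bigr)
\le C\log n\Bigl(\ell^{-(\alpha_0-\alpha)/2}+\bigl(n^{1-\alpha_0}D^{\alpha-1}\bigr)^{1/2}\Bigr).
$$
This is $o(1)$, because $nD^{\alpha-1}\le Cn^\gamma$ and $\gamma<\alpha_0$.

Thus $h_t=\Re(g_te^{it\lambda})+o(1)$ uniformly in $1\le t\le n$. If $C_1$ is large enough, (\ref{big}) gives $f_n^*(x-h_t)\le1/n$ whenever $s(t)\ge\ell$. There are at most $2n\ell/D\le CnD^{\alpha-1}$ other times $t\le n$, and $f_n^*$ is bounded. Lemma \ref{shift} and (\ref{energy}) now give $H_n\le CnD^{\alpha-1}\log^2n$. \qed

\end{document}
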